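\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of the Minimax Rates\\ for Online Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rakhlin and Sridharan \cite{RS14} that bounds the minimax regret of online regression in terms of sequential entropy. The hypotheses and the rates are unchanged, but the proof needs no minimax theorem, no symmetrization and no Rademacher complexity. Connectedness of an interval shows that Nature needs only two responses per round. The game then becomes a martingale on a binary tree, and the rates follow from Hoeffding's lemma and a telescoping sum.

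The same reduction yields optimistic rates, including the rate for large classes that was hypothesized in \cite{RS14}.
\end{abstract}

\section{Introduction}

A forecaster is shown covariates $x_1,\ldots,x_n$ one at a time, and answers each $x_t$ with a guess $\hat y_t$ of a response $y_t$ that is disclosed only afterwards. Nothing is assumed about the origin of the data. The forecaster is judged by the regret
\begin{align}\label{eq:regret}
\sum_{t=1}^n(\hat y_t-y_t)^2-\inf_{f\in\F}\sum_{t=1}^n(f(x_t)-y_t)^2
\end{align}
against a class of functions $\F$. Rakhlin and Sridharan \cite{RS14} showed that the best guarantee is governed by the sequential entropy \cite{RST15} of $\F$. By their main theorem, entropy $\beta^{-p}$ at scale $\beta$ allows regret per round of order $n^{-2/(2+p)}$ when $p<2$, and $n^{-1/p}$ when $p>2$.

Their proof has two stages. The first bounds the value of the game by an offset Rademacher complexity. It applies the minimax theorem in each round, symmetrizes with a tangent sequence, splits the resulting supremum, and removes the leftover multipliers by convexity. The second stage is a chaining argument with two complications. The quadratic offset must be moved from a function to its approximant, which takes an enlarged cover and a case analysis. Differences of covering trees must also be pruned until they are small along every path. Two separate finite-class bounds then finish the proof. The later extension to general losses \cite{RS15a} again goes through offset Rademacher complexity, and uses the larger $\ell_\infty$ entropy. Gaillard and Gerchinovitz \cite{GG15} obtain a bound of the same form from an explicit algorithm, but under the stronger assumption that $\F$ has small covers in the supremum norm.

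We prove the theorem from two observations. First, suppose that Nature can force regret above some level. Then every forecast is beaten by some response: the largest forecast from below, and the smallest from above. Since an interval is connected, \emph{some forecast $\mu$ is beaten from both sides}. Repeating this step produces a binary tree with large regret on every path, and sequential covers are defined on exactly such trees. This replaces the whole first stage.

Second, draw the path at random so that each response has mean $\mu$. The predictions of the comparator now form a single random vector, and its approximants are random vectors selected from the covers. One inequality bounds the correlation of any such vector with the noise in terms of \emph{its own} $L_2$ norm. Both complications of the second stage then reduce to the triangle inequality.

Several ingredients come from earlier work. The connectedness step is a form of the intermediate value argument of defensive forecasting \cite{VTS05}, used here to construct an adversary; a similar step appears in elementary proofs of the minimax theorem \cite{Komiya88}. For finitely many outcomes, reductions of the game to a fixed tree are given in \cite{LAR24,JPR25a}, and symmetrization is avoided for binary outcomes and log loss in \cite{RS15b}. A reduction to dyadic martingales for a related problem appears in \cite{CQRZ26}. Sampling outcomes from the forecaster's own predictions is a device of Cesa-Bianchi and Lugosi \cite{CBL99}. The telescoping sum is Dudley's chaining \cite{Dudley67}, started at a critical scale as in \cite{CBL99,RS14}. Our selection inequality uses the exponential moment computation of \cite[Lemma 7]{RS14}, with the parameter tuned after taking expectations. It resembles the selection bias bound of \cite{RZ16}, and versions with a random norm and extra logarithms are in \cite{FRS15}.

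\section{Background}

Let $\F$ be a nonempty class of functions $\X\to[-1,1]$, and let forecasts and responses range over $[-B,B]$, where $B>0$. For $\alpha\in[0,1)$, the value of the game is
\begin{align}\label{eq:value}
V_n^\alpha=\sup_{x_1}\inf_{\hat y_1}\sup_{y_1}\cdots\sup_{x_n}\inf_{\hat y_n}\sup_{y_n}\left\{(1-\alpha)\sum_{t=1}^n(\hat y_t-y_t)^2-\inf_{f\in\F}\sum_{t=1}^n(f(x_t)-y_t)^2\right\}.
\end{align}
The minimax regret is $V_n^0$. Positive $\alpha$ is needed only for the optimistic rates.

A \emph{path} is a sequence $\epsilon\in\{\pm1\}^n$. A \emph{tree} $\bx$ of depth $n$ assigns to each path a sequence $\bx(\epsilon)=(\bx_1(\epsilon),\ldots,\bx_n(\epsilon))$ in which $\bx_t(\epsilon)$ depends only on $\epsilon_{1:t-1}=(\epsilon_1,\ldots,\epsilon_{t-1})$.

\begin{definition}[\cite{RST15}]
Let $\bx$ be an $\X$-valued tree of depth $n$ and let $\beta\ge0$. A set $W$ of real-valued trees is a \emph{$\beta$-cover} of $\F$ on $\bx$ if, for each $f\in\F$ and each path $\epsilon$, some $\bw\in W$ satisfies
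\[
\sum_{t=1}^n\big(f(\bx_t(\epsilon))-\bw_t(\epsilon)\big)^2\le n\beta^2 .
\]
We write $\cN_2(\beta,\F,n)$ for the least $N$ such that every $\bx$ admits a $\beta$-cover with at most $N$ elements. Its logarithm is the \emph{sequential entropy}. Requiring each summand to be at most $\beta^2$ defines $\cN_\infty(\beta,\F,n)$.
\end{definition}

We will use Hoeffding's lemma \cite{Hoeffding63}: if $\xi$ has mean zero and takes values in an interval of length $2B$, then $\E e^{s\xi}\le e^{s^2B^2/2}$ for all $s\in\reals$.

\section{Main Results}

Throughout, $n\ge2$ and $d\ge1$ are integers, entropy bounds are assumed for $\beta\in(0,1]$, and $C$ denotes a constant depending only on $B$ and $p$. The following is the main theorem of \cite{RS14}.

\begin{theorem}\label{thm:upper}
Suppose that $\log\cN_2(\beta,\F,n)\le\beta^{-p}$.
\begin{itemize}
\item If $p>2$, then $\frac1nV_n^0\le Cn^{-1/p}$.
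\item If $p=2$, then $\frac1nV_n^0\le Cn^{-1/2}\log n$.
\item If $p\in(0,2)$, then $\frac1nV_n^0\le Cn^{-2/(2+p)}$.
\end{itemize}
If instead $\cN_2(\beta,\F,n)\le\beta^{-d}$, then $\frac1nV_n^0\le Cdn^{-1}\log n$. If $\F$ is finite, then $\frac1nV_n^0\le 2B^2n^{-1}\log|\F|$.
\end{theorem}

Two companion results are proved in Sections~\ref{sec:lower} and~\ref{sec:optimistic}. Neither is used for Theorem~\ref{thm:upper}. The first is a precise form of the lower bounds in \cite[Theorem 2]{RS14}.

\begin{theorem}\label{thm:lower}
Let $B\ge2$ and $p>0$.
\begin{itemize}
\item Suppose that, for all small $\beta$, $\log\cN_2(\beta,\F,m)\ge\beta^{-p}$ at some depth $m$ bounded by a fixed polynomial in $1/\beta$. Then $\frac1nV_n^0=\Omega\big((n\log n)^{-1/p}\big)$.
\item If $\X$ is infinite,\footnote{This is automatic when the entropy grows like $\beta^{-p}$, since $\cN_2(\beta,\F,n)\le\lceil1/\beta\rceil^{|\X|}$.} then for each $n$ there is a class $\F'\supseteq\F$ with $\cN_2(\beta,\F',n)\le\cN_2(\beta,\F,n)+2^{\beta^{-p}}$ for all $\beta>0$, for which $\frac1nV_n^0\ge\frac18n^{-2/(2+p)}$.
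\item Some class with $\cN_2(\beta,\F,n)\le\beta^{-d}$ has $\frac1nV_n^0\ge\frac1{12}dn^{-1}\log(n/d)$ for all $n\ge d$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:optimistic}
Suppose that the forecaster knows an upper bound $L$ on $L^*=\inf_{f\in\F}\sum_{t}(f(x_t)-y_t)^2$. Then the regret \eqref{eq:regret} can be kept below $C(\sqrt{LR}+R)$, where
\begin{itemize}
\item if $\log\cN_\infty(\beta,\F,n)\le\beta^{-p}$, then $R=n^{1-2/p}$ for $p>2$, $R=\log^2n$ for $p=2$, and $R=1$ for $p\in(0,2)$;
\item if $\cN_\infty(\beta,\F,n)\le(n/\beta)^d$, then $R=d\log n$.
\end{itemize}
\end{theorem}

\begin{remark}
Under the same hypotheses, \cite[Theorem 3]{RS14} gives $R=\log n$ for $p<2$ and $R=n^{1-1/(p-1)}\log n$ for $p>2$. The value $n^{1-2/p}$ is the one hypothesized in Remark 1 of that paper.
\end{remark}

The proof of Theorem~\ref{thm:upper} consists of the following calculation and Lemmas~\ref{lem:two}, \ref{lem:select} and~\ref{lem:chain}.

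\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
For $\gamma\ge0$ and an integer $J\ge0$, put $\beta_j=2^{-j}\gamma$ and $H_j=\log\cN_2(\beta_j,\F,n)$. Lemma~\ref{lem:chain} below gives
\begin{align}\label{eq:master}
V_n^0\le 2B^2H_0+12B\sum_{j=0}^J\beta_j\sqrt{nH_j}+2Bn\beta_J .
\end{align}
For a finite class take $\gamma=0$ and $J=0$; the trees $f(\bx)$, $f\in\F$, form a $0$-cover. In the parametric case take $\gamma=1/n$ and $J=0$, so that $H_0\le d\log n$.

For entropy $\beta^{-p}$, one choice serves all $p$. Take $\gamma=n^{-1/(2+p)}$, let $J$ be the first index with $\beta_J\le n^{-1/p}$, and set $T_j=\sqrt n\,\beta_j^{1-p/2}$. Then $H_0\le T_0$, $\beta_j\sqrt{nH_j}\le T_j$ and $n\beta_J\le T_J$, so
\[
V_n^0\le(2B^2+14B)(T_0+\cdots+T_J).
\]
This sum is geometric with ratio $2^{p/2-1}$. For $p<2$ it is at most a constant times its first term $T_0=n^{p/(2+p)}$. For $p>2$ it is at most a constant times its last term, and $T_J\le Cn^{1-1/p}$ because $\beta_J>n^{-1/p}/2$. For $p=2$ it has $J+1\le C\log n$ terms, each equal to $\sqrt n$.
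\end{proof}

\subsection{Two-Point Adversaries and the Selection Inequality}\label{sec:lemmas}

The first lemma places the game on a binary tree. It involves no probability.

\begin{lemma}\label{lem:two}
Let $r<V_n^\alpha$. There exist an $\X$-valued tree $\bx$, $[-B,B]$-valued trees $\by^-\le\bmu\le\by^+$, and functions $f^\epsilon\in\F$ such that on every path $\epsilon$, with $y_t=\by_t^{\epsilon_t}(\epsilon)$,
\begin{align}\label{eq:pathwise}
(1-\alpha)\sum_{t=1}^n(\bmu_t(\epsilon)-y_t)^2-\sum_{t=1}^n\big(f^\epsilon(\bx_t(\epsilon))-y_t\big)^2>r .
\end{align}
\end{lemma}

Fix such trees. Because $\by^-\le\bmu\le\by^+$, we can draw the signs one after another so that $\E[y_t\mid\epsilon_{1:t-1}]=\bmu_t(\epsilon)$. For random vectors $u,v:\{\pm1\}^n\to\reals^n$, write
\[
\ip uv=\E\sum_{t=1}^nu_tv_t,\qquad\norm u^2=\ip uu .
\]
Define the noise $\xi$ and the comparator $g$ by
\[
\xi_t=y_t-\bmu_t(\epsilon),\qquad g_t=f^\epsilon(\bx_t(\epsilon)).
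\]
Since $\E\xi_t^2\le\E y_t^2$, we have $\norm\xi\le B\sqrt n$. The expectation of \eqref{eq:pathwise} reads $(1-\alpha)\norm\xi^2-\norm{g-\bmu-\xi}^2>r$, that is,
\begin{align}\label{eq:basic}
r<2\ip\xi{g-\bmu}-\norm{g-\bmu}^2-\alpha\norm\xi^2 .
\end{align}

Every tree is orthogonal to $\xi$. The vector $g$ need not be, because $f^\epsilon$ is chosen with hindsight. The next lemma measures what hindsight can gain. Say that a random vector $w$ is \emph{selected from} a set of trees $W$ if for each path $\epsilon$ there is $\bw\in W$ with $w(\epsilon)=\bw(\epsilon)$. The choice of $\bw$ may depend on the entire path.

\begin{lemma}\label{lem:select}
If $w$ is selected from a finite set $W$ of real-valued trees, then $\ip\xi w\le B\norm w\sqrt{2\log|W|}$.
\end{lemma}

Only the norm of the selected vector appears. A tree in $W$ may be arbitrarily large on the paths where it is not chosen, which is why no pruning is needed. Applying the lemma to successive approximations of $g$ gives the bound used above.

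\begin{lemma}\label{lem:chain}
Inequality \eqref{eq:master} holds for all $\gamma\ge0$ and $J\ge0$ for which $H_J$ is finite.
\end{lemma}

\begin{remark}
The entropy integral bound of \cite{RS14} also follows, up to constants. For $0<\rho\le\gamma/2$, choose $J$ with $2\rho\le\beta_J<4\rho$ and compare the $j$th summand of \eqref{eq:master} with an integral over $[\beta_j/2,\beta_j]$. This gives
\[
V_n^0\le2B^2\log\cN_2(\gamma,\F,n)+8B\rho n+24B\sqrt n\int_\rho^\gamma\sqrt{\log\cN_2(\delta,\F,n)}\,d\delta .
\]
The leading constant is $2B^2$, as for the Aggregating Algorithm \cite{Vovk01}, in place of $32B^2$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

The constructions in this section are standard and are included for completeness. The first two are variants of \cite[Lemmas 9 and 10]{RS14}, and the third follows \cite{Vovk01}.

\begin{definition}[\cite{RST15}]
The \emph{fat-shattering dimension} $\fat_\beta(\F)$ is the largest depth of an $\X$-valued tree $\bx$ and a real-valued tree $\bs$ such that, for each path $\epsilon$, some $f^\epsilon\in\F$ satisfies $\epsilon_t\big(f^\epsilon(\bx_t(\epsilon))-\bs_t(\epsilon)\big)\ge\beta/2$ for all $t$.
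\end{definition}

It is proved in \cite{RST15} that $\cN_2(\beta,\F,m)\le(2em/\beta)^{\fat_\beta(\F)}$ for all $m\ge1$ and $\beta\in(0,1]$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
In the first case, the inequality just quoted gives $\fat_\beta(\F)\ge n$ for $\beta=c(n\log n)^{-1/p}$ with a small constant $c$. Take trees $\bx,\bs$ of depth $n$ as in the definition; $\bs$ is necessarily $[-1,1]$-valued. Nature presents $x_t=\bx_t(\epsilon)$ and responds with $y_t=2\epsilon_t$, where $\epsilon_t=+1$ exactly when $\hat y_t\le\bs_t(\epsilon)$. Then
\[
|y_t-\hat y_t|\ge|y_t-\bs_t(\epsilon)|\ge|y_t-f^\epsilon(x_t)|+\beta/2
\quad\text{and}\quad|y_t-f^\epsilon(x_t)|\ge1 .
\]
Each round therefore contributes at least $\beta$ to the regret.

In the other two cases Nature cycles through $d$ distinct covariates, visiting each at least $k=\lfloor n/d\rfloor\ge n/(2d)$ times, and responds at random.

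For the second claim, let $d=\lfloor n^{p/(2+p)}\rfloor$ and $\delta=\frac12\sqrt{d/n}$. Form $\F'$ by adding the $2^d$ functions that equal $\pm\delta$ on these covariates and vanish elsewhere. At scales $\beta\ge\delta$ the zero tree covers them, and at scales $\beta<\delta$ we have $d\le\beta^{-p}$. This proves the covering bound. Let the responses be independent fair signs, and let $S_i$ be their sum at the $i$th covariate. Any forecaster has expected loss at least $n$, while the best added function has loss $n-2\delta\sum_i|S_i|+n\delta^2$. Khinchine's inequality gives $\E|S_i|\ge\sqrt{k/2}$, so $V_n^0\ge\delta\sqrt{nd}-n\delta^2=d/4$.

For the third claim, let $\F$ consist of all functions from $d$ points to $[-\frac12,\frac12]$, so that $\cN_2(\beta,\F,n)\le\lceil1/(2\beta)\rceil^d\le\beta^{-d}$. Draw $f$ uniformly, and given $f$ draw independent $y_t\in\{\pm\frac12\}$ with mean $f(x_t)$. The expected regret against $f$ is $\sum_t\E(\hat y_t-f(x_t))^2$. On the $s$th visit to a point, the summand is at least the mean posterior variance of a uniform Bernoulli parameter after $s-1$ trials, which is $1/(6(s+1))$. Summing, $V_n^0\ge\frac d6\log\frac{k+2}2\ge\frac d{12}\log\frac nd$.
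\end{proof}

Lower bounds of order $n^{-2/(2+p)}$, up to logarithms, that do not modify the class are obtained in \cite{JPR25b}.

\section{Optimistic Rates}\label{sec:optimistic}

Lemma~\ref{lem:chain} offsets the correlation in \eqref{eq:basic} against $\norm{g-\bmu}^2$. Offsetting it against $\alpha\norm\xi^2$ instead gives the following.

\begin{lemma}\label{lem:alpha}
For $\alpha\in(0,1)$ and any integer $J\ge0$, we have $V_n^\alpha\le D^2/\alpha$, where
\[
D=2^{-J}\sqrt n+9\sum_{j=1}^J2^{-j}\sqrt{\log\cN_\infty(2^{-j},\F,n)} .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:optimistic}}]
Let $J$ be the first index with $2^{-J}\le n^{-1/p}$, or with $2^{-J}\le n^{-1/2}$ in the parametric case. Then, respectively,
\[
D\le n^{1/2-1/p}+9\sum_{j=1}^J2^{j(p/2-1)}
\qquad\text{or}\qquad
D\le1+9\sum_{j\ge1}2^{-j}\sqrt{d\log(2^jn)},
\]
and $D^2\le CR$ in every case. Take $\alpha=D/(2D+\sqrt L)\le\frac12$. Since $V_n^\alpha<2D^2/\alpha$, some forecaster guarantees that its total loss $\hat L$ satisfies $(1-\alpha)\hat L-L^*\le2D^2/\alpha$. Hence
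\[
\hat L-L^*\le\frac{\alpha L+2D^2/\alpha}{1-\alpha}\le6D\sqrt L+8D^2 .\qedhere
\]
\end{proof}

\appendix

\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:two}}]
For a position $\pi=(x_s,\hat y_s,y_s)_{s\le t}$, let $U(\pi)$ be the value \eqref{eq:value} with the first $t$ rounds fixed to $\pi$. Call $\pi$ \emph{winning} if $U(\pi)>r$. The empty position is winning.

Let $\pi$ be winning, with $t<n$. Since $U(\pi)=\sup_x\inf_{\hat y}\sup_yU(\pi,x,\hat y,y)$, we can fix $x$ so that every $\hat y\in[-B,B]$ is \emph{beaten} by some $y$, meaning that $(\pi,x,\hat y,y)$ is winning. The forecast enters $U(\pi,x,\hat y,y)$ only through the additive term $(1-\alpha)(\hat y-y)^2$, so the forecasts beaten by a given $y$ form an open subset of $[-B,B]$. The sets
\[
S^-=\{\hat y:\text{some }y\le\hat y\text{ beats }\hat y\},\qquad
S^+=\{\hat y:\text{some }y\ge\hat y\text{ beats }\hat y\}
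\]
cover $[-B,B]$, with $B\in S^-$ and $-B\in S^+$. Suppose they were disjoint. Then no $\hat y$ is beaten by $y=\hat y$, so the inequalities defining them may be taken strict, and both sets are open in $[-B,B]$. This contradicts connectedness. Hence some $\mu$ is beaten by responses $y^-\le\mu$ and $y^+\ge\mu$.

Label the current node with $x,\mu,y^-,y^+$, and continue at its two children from the winning positions $(\pi,x,\mu,y^-)$ and $(\pi,x,\mu,y^+)$. After $n$ rounds every path $\epsilon$ ends in a winning position, which means that \eqref{eq:pathwise} holds for some $f^\epsilon\in\F$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:select}}]
Fix $\lambda\in\reals$ and put $Z(u)=\sum_t\big(\lambda\xi_tu_t-\frac12\lambda^2B^2u_t^2\big)$. Given $\epsilon_{1:t-1}$, the label $\bw_t(\epsilon)$ of a tree is constant, and $\xi_t$ is centered with values in an interval of length $2B$. Hoeffding's lemma, applied for $t=n,\ldots,1$, gives $\E e^{Z(\bw)}\le1$. By Jensen's inequality,
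\begin{align}\label{eq:jensen}
\E Z(w)\le\log\E e^{Z(w)}\le\log\sum_{\bw\in W}\E e^{Z(\bw)}\le\log|W| .
\end{align}
Thus $\lambda\ip\xi w-\frac12\lambda^2B^2\norm w^2\le\log|W|$ for every $\lambda$, and so $\ip\xi w^2\le2B^2\norm w^2\log|W|$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
Let $r<V_n^0$, and take $\bx,\bmu,\xi,g$ as in Section~\ref{sec:lemmas}. A smallest $\beta_j$-cover of $\F$ on $\bx$ contains, for each path $\epsilon$, a tree that approximates $f^\epsilon$ along $\epsilon$. These choices define a random vector $v^j$, selected from at most $e^{H_j}$ trees, with $\norm{g-v^j}\le\sqrt n\beta_j$. Write
\[
g-\bmu=(v^0-\bmu)+\sum_{j=1}^J(v^j-v^{j-1})+(g-v^J),\qquad a=\norm{g-\bmu}.
\]
The vector $v^0-\bmu$ is selected from at most $e^{H_0}$ trees and has norm at most $a+\sqrt n\beta_0$. The vector $v^j-v^{j-1}$ is selected from at most $e^{H_j+H_{j-1}}\le e^{2H_j}$ trees and has norm at most $3\sqrt n\beta_j$. Apply Lemma~\ref{lem:select} to these vectors, and the Cauchy--Schwarz inequality to the last one:
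\[
\ip\xi{g-\bmu}\le B\sqrt{2H_0}\,(a+\sqrt n\beta_0)+6B\sum_{j=1}^J\beta_j\sqrt{nH_j}+Bn\beta_J .
\]
Substituting in \eqref{eq:basic},
\[
r<\big(2aB\sqrt{2H_0}-a^2\big)+12B\sum_{j=0}^J\beta_j\sqrt{nH_j}+2Bn\beta_J .
\]
The bracket is at most $2B^2H_0$. Letting $r$ increase to $V_n^0$ proves \eqref{eq:master}, and with it Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:alpha}}]
Let $r<V_n^\alpha$, with the notation of Section~\ref{sec:lemmas}. We first show that if $w$ is selected from $W$ and $|w_t|\le\delta$ for all $t$ on all paths, then
\begin{align}\label{eq:select2}
\ip\xi w\le2\delta\norm\xi\sqrt{\log|W|}.
\end{align}
Clip the labels of the trees in $W$ to $[-\delta,\delta]$; the vector $w$ is still selected from them. Let $\sigma_t^2=\E[\xi_t^2\mid\epsilon_{1:t-1}]$, and now put
\[
Z(u)=\sum_{t=1}^n\Big(\lambda\xi_tu_t-\tfrac12\lambda^2\delta^2(\xi_t^2+\sigma_t^2)\Big).
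\]
Following \cite{BT08}, we use $e^{z-z^2/2}\le1+z+z^2/2$. This holds for all real $z$, because $\log(1+z+z^2/2)-z+z^2/2$ vanishes at $0$ and its derivative $z(2+z+z^2)/(2+2z+z^2)$ has the sign of $z$. With $z=\lambda\xi_t\bw_t(\epsilon)$ we get
\[
\E\big[e^{z-\lambda^2\delta^2\xi_t^2/2}\,\big|\,\epsilon_{1:t-1}\big]\le1+\tfrac12\lambda^2\delta^2\sigma_t^2\le e^{\lambda^2\delta^2\sigma_t^2/2}.
\]
So $\E e^{Z(\bw)}\le1$ for each $\bw\in W$, and \eqref{eq:jensen} applies. It gives $\lambda\ip\xi w-\lambda^2\delta^2\norm\xi^2\le\log|W|$ for every $\lambda$, which proves \eqref{eq:select2}.

Let $N_j=\cN_\infty(2^{-j},\F,n)$ and $v^0=0$. For $j\ge1$, choose $v^j$, selected from at most $N_j$ trees, with $|g_t-v^j_t|\le2^{-j}$ for all $t$ on all paths. Then $v^j-v^{j-1}$ is selected from at most $N_j^2$ trees, and its coordinates are bounded by $3\cdot2^{-j}$. Since $\ip\xi\bmu=0$ and $6\sqrt2<9$, inequality \eqref{eq:select2} and the Cauchy--Schwarz inequality give
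\[
\ip\xi{g-\bmu}=\ip\xi{g-v^J}+\sum_{j=1}^J\ip\xi{v^j-v^{j-1}}\le D\norm\xi .
\]
By \eqref{eq:basic}, $r<2D\norm\xi-\alpha\norm\xi^2\le D^2/\alpha$.
\end{proof}

\end{document}
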